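# THE EXACT MOMENT CONDITION FOR DISTRIBUTION-FREE CONSISTENCY OF KERNEL REGRESSION ESTIMATES UNDER ABSOLUTE REGULARITY

Claude

*Autonomous unpublished manuscript*

Let $(X_i,Y_i)$ be a stationary sequence in $\mathbb R^d\times\mathbb R$, and let $m_n$ be the kernel estimate of $m(x)=E\{Y\mid X=x\}$. The kernel is nonnegative, bounded, compactly supported and bounded away from zero near the origin, and $h_n\to0$, $nh_n^d\to\infty$. For independent data, Devroye and Wagner proved that the mean $L_p$ error tends to zero whenever $E|Y|^p<\infty$ $(p\ge1)$. We determine how far this extends to absolutely regular ($\beta$-mixing) data. Fix a rate $b(t)\downarrow0$ and a law for $Y$ with finite $p$th moment. Consistency holds for all sequences with this response law and mixing coefficients at most $b(t)$ if and only if

$$\int_0^\infty \inf_{t\ge1}\big[\,tP\{|Y|^p>s\}+b(t)\big]\,ds<\infty .$$

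When the integral diverges, we construct a Markov chain with independent responses for which the error tends to infinity almost surely along a subsequence. For geometrically ergodic chains the condition reads $E\{|Y|^p\log^+|Y|\}<\infty$. Under $\varphi$-mixing a $p$th moment suffices for $p>1$ but not for $p=1$. The associated discrimination rules are strongly Bayes risk consistent for every absolutely regular sequence.

*AMS subject classifications.* Primary 62G08; secondary 62G20, 60G10, 62H30.

*Key words and phrases.* Kernel estimate, regression function, distribution-free consistency, absolute regularity, Markov chain, counterexample.

## 1. Introduction and summary

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be a strictly stationary sequence of copies of an $\mathbb R^d\times\mathbb R$-valued vector $Z=(X,Y)$, and let $\mu$ be the law of $X$. The estimate of Nadaraya (1964) and Watson (1964) for $m(x)=E\{Y\mid X=x\}$ is

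$$m_n(x)=\sum_{i=1}^nW_{ni}(x)Y_i,\qquad W_{ni}(x)=\frac{k((X_i-x)/h_n)}{\sum_{j=1}^nk((X_j-x)/h_n)},\tag{1}$$

with $0/0=0$. For $p\ge1$ put

$$I_{np}=\int|m_n(x)-m(x)|^p\mu(dx),\qquad J_{np}=E\{I_{np}\}.\tag{2}$$

We consider positive bandwidths with

$$h_n\to0,\qquad nh_n^d\to\infty,\tag{3}$$

and Borel kernels for which, with some positive $\kappa,\rho,R$,

$$\kappa\mathbf 1\{\|x\|\le\rho\}\le k(x)\le\mathbf 1\{\|x\|\le R\}.\tag{4}$$

For independent data, Devroye and Wagner (1980) showed that (3), (4) and $E|Y|^p<\infty$ imply $J_{np}\to0$ (see also Stone (1977) and Spiegelman and Sacks (1980)). Their Lemma 2 is the reason that no higher moment is needed. It says that observations from a set of probability $u$ receive an expected total weight of order at most $u$. Its proof exchanges the test point with a data point, which cannot be done for dependent data. We find the bound that takes its place and show that the resulting moment condition cannot be improved.

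Let $\beta(t)$, $t=1,2,\dots$, be the total variation distance (the supremum over events) between the joint law of $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge t}$ and the product of their laws. The sequence is *absolutely regular* if $\beta(t)\to0$. Stationary aperiodic Harris chains have this property, and geometric ergodicity corresponds to exponential decay of $\beta$ (see Bradley (2005)).

A *rate* is any sequence $1\ge b(1)\ge b(2)\ge\cdots$ with limit $0$. Given a rate, define

$$\omega(u)=\inf_{t=1,2,\dots}\{tu+b(t)\},\qquad 0\le u\le1.\tag{5}$$

This function is concave, increasing and continuous, with $\omega(0)=0$ and $\omega(u)\ge u$.

**THEOREM 1.** *Let $p\ge1$, let $b$ be a rate, and assume (3) and (4). If $\beta(t)\le b(t)$ for all $t$ and*

$$\int_0^\infty\omega\big(P\{|Y|^p>s\}\big)\,ds<\infty,\tag{6}$$

*then $J_{np}\to0$.*

Our main result is the converse, for each rate and each response law separately.

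**THEOREM 2.** *Let $p\ge1$, let $b$ be a rate, and let $\nu$ be a law for $Y$ that has a finite $p$th moment and violates (6).*

(a) *There are integers $n_1<n_2<\cdots$ and a stationary Markov chain $(X_i,Y_i)$ with $\beta\le b$, whose responses $Y_i$ are independent with law $\nu$, such that with probability one*

$$I_{n_jp}\to\infty\quad\text{for all }\{h_n\}\text{ and }k\text{ satisfying (3) and (4).}$$

(b) *Suppose also that $\limsup_{s\to\infty}s\,\omega(P\{|Y|^p>s\})=\infty$. Then for each $\{h_n\}$ satisfying (3) there is a stationary Markov chain with $\beta\le b$, independent responses of law $\nu$, and $X\in[0,1]^d$, such that $\limsup_nJ_{np}=\infty$ for every $k$ satisfying (4).*

Thus (6) is necessary and sufficient for consistency over the class of sequences determined by $b$ and $\nu$, whether convergence is required in the mean or in probability. Some cases follow, with $a,c>0$.

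| Rate $b(t)$ | Order of $\omega(u)$ | Condition (6) |
|---|---|---|
| zero for large $t$ | $u$ | $E\lvert Y\rvert^p<\infty$ |
| $\exp(-ct^a)$ | $u\log^{1/a}(e/u)$ | $E\{\lvert Y\rvert^p(\log^+\lvert Y\rvert)^{1/a}\}<\infty$ |
| $t^{-a}$ | $u^{a/(a+1)}$ | $\int_0^\infty P\{\lvert Y\rvert^p>s\}^{a/(a+1)}ds<\infty$ |

The first row contains the theorem of Devroye and Wagner. In the last row any moment of order greater than $p(1+1/a)$ suffices, and one of exactly that order does not.

*No strictly positive rate, however fast, preserves the original theorem, even for bounded $X$.* Indeed, $\omega(u)/u\ge\min\{t,b(t)/u\}$ for every $t$, so we can choose $u_j\le2^{-j}$ with $\omega(u_j)\ge4^ju_j$. If $|Y|^p$ equals $2^{-j}/u_j$ with probability $u_j$, $j\ge1$, and is zero otherwise, then Theorem 2(b) applies. The bandwidth conditions (3), in contrast, never have to be strengthened.

Section 4 treats $\varphi$-mixing, where an extra moment is needed only for $p=1$. Section 5 treats discrimination.

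Kernel regression with mixing data has mostly been studied pointwise or uniformly on compact sets, under smoothness assumptions and with the bandwidth tied to the mixing rate (Györfi, Härdle, Sarda and Vieu (1989), Roussas (1990)). The closest work known to us is that of Irle (1997) and Walk (2010) on almost sure consistency under mixing, and that of Doukhan and Lang (2009), who bound pointwise moments of the ratio (1) using regularity and higher moments of $Y$. Lovas and Tukora (2026) study a median-of-means modification. We know of no earlier necessary and sufficient moment condition for (2) under a mixing rate.

Sharp criteria that combine a mixing rate with a tail go back to the central limit theorem of Doukhan, Massart and Rio (1994). For independent data in metric spaces, Györfi, Pestov, Walk and Weiss (2026) trade Stone's weight condition for higher moments in nearest neighbor regression. The obstruction in their setting is geometric.

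## 2. Development

Write $S(x,r)$ for the closed ball with center $x$ and radius $r$. Put $h=h_n$ and $q(x)=\mu(S(x,\rho h))$, which is positive for $\mu$-almost all $x$. The first lemma is the covering inequality of Devroye and Wagner.

**LEMMA 1.** *For all $v\in\mathbb R^d$ and $r,r'>0$,*

$$\int_{S(v,r')}\frac{\mu(dx)}{\mu(S(x,r))}\le(1+4r'/r)^d .$$

**PROOF OF LEMMA 1.** By a comparison of volumes, $S(v,r')$ is covered by at most $(1+4r'/r)^d$ balls of radius $r/2$. Such a ball lies in $S(x,r)$ for each of its points $x$, so it contributes at most $1$. ∎

With $\gamma=(1+4R/\rho)^d/\kappa$ we obtain

$$\int\frac{\mathbf 1\{\|v-x\|\le Rh\}}{\kappa q(x)}\,\mu(dx)\le\gamma\qquad\text{for all }v.\tag{7}$$

Under (3), Lemma 1 also gives $\int_{S(0,r')}(nq)^{-1}d\mu\to0$ for each $r'$. Hence

$$nq(X)\to\infty\quad\text{in probability.}\tag{8}$$

Next we put the coupling of Berbee (1979) into stationary form.

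**LEMMA 2.** *Let $\{Z_i\}$ be absolutely regular and fix an integer $t\ge1$. On an enlarged probability space there are copies $Z_i^*=(X_i^*,Y_i^*)$ of $Z$ such that*

(i) *the sequence $(Z_i,Z_i^*)$ is stationary and ergodic, and $P\{Z_i^*\ne Z_i\}\le\beta(t)$;*

(ii) *for each integer $a$, the random elements $(Z_i)_{i\le a},\ Z^*_{a+t},\ Z^*_{a+2t},\dots$ are independent.*

**PROOF OF LEMMA 2.** Let $U_i$ be independent uniform variables, independent of the data. Berbee's lemma (see Rio (2017), Lemma 5.1) provides a measurable function $\Psi$ such that

$$Z_0^*=\Psi\big((Z_j)_{j\le-t},Z_0,U_0\big)$$

has the law of $Z$, is independent of $(Z_j)_{j\le-t}$, and differs from $Z_0$ with probability at most $\beta(t)$. Define $Z_i^*$ by shifting all indices by $i$.

The sequence $(Z_i,U_i)$ is absolutely regular and therefore ergodic, which gives (i). Also, $Z_i^*$ is independent of $(Z_j,U_j)_{j\le i-t}$, and these variables determine every $Z_j^*$ with $j\le i-t$. This gives (ii). ∎

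The following inequality replaces Lemma 2 of Devroye and Wagner. Each half of the sample is used to bound the denominators of the weights in the other half.

**LEMMA 3.** *Assume (4) and $\beta\le b$. For all $n$, all $h>0$ and all Borel sets $F\subset\mathbb R^d\times\mathbb R$,*

$$E\int\sum_{i=1}^nW_{ni}(x)\mathbf 1\{Z_i\in F\}\,\mu(dx)\le24\gamma\,\omega(P\{Z\in F\}).$$

**PROOF OF LEMMA 3.** Put $u=P\{Z\in F\}$ and fix $t$. We must bound the left side by $24\gamma(tu+b(t))$. Since it is at most $nu$, we may assume $n\ge6t$. Let $a=\lceil n/2\rceil$ and $r=\lfloor n/(2t)\rfloor$, so that $a+rt\le n$ and $r\ge n/(3t)$.

For fixed $x$, with $q=q(x)>0$, define

$$\begin{aligned}
w&=\textstyle\sum_{1\le i\le a}W_{ni}(x)\mathbf 1\{Z_i\in F\},\\
H&=\#\{1\le i\le a:\ Z_i\in F,\ X_i\in S(x,Rh)\},\\
N&=\#\{1\le l\le r:\ X^*_{a+lt}\in S(x,\rho h)\},\\
D&=\#\{1\le l\le r:\ X^*_{a+lt}\in S(x,\rho h),\ Z^*_{a+lt}\ne Z_{a+lt}\}.
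\end{aligned}$$

We have $w\le\min(1,H)$, and the denominator in (1) is at least $\kappa(N-D)$. Therefore

$$w\le\frac{4H}{\kappa rq}+H\,\mathbf 1\{N<rq/2\}+\mathbf 1\{D>rq/4\}.$$

By Lemma 2, $N$ is binomial $(r,q)$ and independent of $H$. The inequalities of Chebyshev and Markov, with $\kappa\le1$, give

$$E\{w\}\le\frac{8E\{H\}+4E\{D\}}{\kappa rq}.$$

Now integrate over $x$ and apply (7) to each point counted in $H$ or $D$. This yields

$$\int E\{w\}\,d\mu\le\gamma\,(8au/r+4b(t)).$$

Reversing time does not change $\beta$. So the indices $a<i\le n$ obey the same bound, with $n-a$ in place of $a$. The two bounds add up to $8\gamma(nu/r+b(t))\le24\gamma(tu+b(t))$. ∎

**COROLLARY.** *Under the assumptions of Lemma 3,*

$$E\int|m_n|^pd\mu\le24\gamma\int_0^\infty\omega(P\{|Y|^p>s\})\,ds.\tag{9}$$

This follows because, by Jensen's inequality,

$$|m_n|^p\le\sum_iW_{ni}|Y_i|^p=\int_0^\infty\sum_iW_{ni}\mathbf 1\{|Y_i|^p>s\}\,ds .$$

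Bounded responses require no rate. For independent data the next lemma is due to Devroye and Krzyżak (1989). We combine their method with Lemma 2.

**LEMMA 4.** *If $\{Z_i\}$ is absolutely regular, $Y$ is bounded, and (3) and (4) hold, then $I_{n1}\to0$ almost surely.*

**PROOF OF LEMMA 4.** We may assume $|Y|\le1$. Let $e(x)=E\{k((X-x)/h)\}\ge\kappa q(x)$. For $z=(v,y)$ with $|y|\le1$, let $\Phi(z)$ be the function

$$x\mapsto y\,k((v-x)/h)/e(x).$$

By (7), its norm $\|\Phi(z)\|_1$ in $L_1(\mu)$ is at most $\gamma$. Put $\hat m_n=n^{-1}\sum_{i=1}^n\Phi(Z_i)$ and $\bar m_n=E\{\Phi(Z)\}$.

The operator sending $g$ to $E\{g(X)k((X-\cdot)/h)\}/e(\cdot)$ has norm at most $\gamma$ on $L_1(\mu)$, again by (7). As $h\to0$ it converges to the identity on the continuous functions with compact support, which are dense. Hence $\|\bar m_n-m\|_1\to0$.

Fix $t$ and apply Lemma 2. For a residue class $\Lambda$ modulo $t$, let

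$$\Delta_n=\Big\|\,n^{-1}\sum_{1\le i\le n,\ i\in\Lambda}\big(\Phi(Z_i^*)-\bar m_n\big)\Big\|_1 .$$

The summands are independent and centered. So (8) gives

$$E\{\Delta_n\}\le\int\min\{2,(ne(x))^{-1/2}\}\,\mu(dx)\to0 .$$

Changing one $Z_i^*$ changes $\Delta_n$ by at most $2\gamma/n$. By the bounded difference inequality (McDiarmid (1989)),

$$P\{\Delta_n>E\{\Delta_n\}+\varepsilon\}\le\exp(-n\varepsilon^2/(2\gamma^2)),$$

so $\Delta_n\to0$ almost surely. Summing over the $t$ classes and using the ergodic theorem, we find that almost surely

$$\limsup_n\|\hat m_n-m\|_1\le2\gamma\lim_n\frac1n\sum_{i=1}^n\mathbf 1\{Z_i\ne Z_i^*\}\le2\gamma\beta(t).$$

Since $t$ is arbitrary, $\|\hat m_n-m\|_1\to0$ almost surely.

Let $f_n$ be the function $\hat m_n$ obtained when every response is replaced by $1$. The same argument gives $\|f_n-1\|_1\to0$ almost surely. Finally, $\hat m_n=m_nf_n$ and $|m_n|\le1$, so $|m_n-\hat m_n|\le|1-f_n|$. ∎

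**PROOF OF THEOREM 1.** Write $Y_i=Y_i'+Y_i''$ with $Y_i'=Y_i\mathbf 1\{|Y_i|\le c\}$, and split $m_n$ and $m$ accordingly. Lemma 4 and bounded convergence give $E\int|m_n'-m'|^pd\mu\to0$. By Minkowski's inequality and (9),

$$\limsup_nJ_{np}^{1/p}\le\Big(24\gamma\int_0^\infty\omega(P\{|Y''|^p>s\})\,ds\Big)^{1/p}+(E|Y''|^p)^{1/p}.$$

The right side tends to $0$ as $c\to\infty$, by (6) and dominated convergence. ∎

The orders of $\omega$ in the table come from minimizing in (5). To convert a logarithmic factor into a moment, let $G(s)=P\{|Y|^p>s\}$ with $E|Y|^p<\infty$, and let $\ell(u)$ be $\log^{1/a}(e/u)$ or $\log\log(e^e/u)$. Then

$$\int_1^\infty G(s)\ell(G(s))\,ds<\infty\iff\int_1^\infty G(s)\ell(1/s)\,ds<\infty.\tag{10}$$

Indeed, the range where $G(s)\le s^{-2}$ contributes a finite amount to both sides. Elsewhere $s^{-2}<G(s)\le E|Y|^p/s$, so $\ell(G(s))$ and $\ell(1/s)$ have the same order. For the rate $t^{-a}$, a tail $G(s)\sim(s\log s)^{-(a+1)/a}$ violates (6), although $E|Y|^{p(1+1/a)}<\infty$.

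## 3. Construction of the examples

Suppose that a window of probability about $T/n$ receives its observations in runs of length $T$. It then has a fair chance of receiving no run at all. A single observation that strays into it gets a total weight of order $T/n$ instead of $1/n$. We give this role to the large responses, using runs as long as the rate $b$ permits.

**The chain.** Let $G(s)=\nu\{y:|y|^p>s\}$ and $Q(u)=\inf\{s\ge0:G(s)\le u\}$. Then $Q(u)>s$ if and only if $u<G(s)$.

Partition $(0,1)$ into countably many Borel sets $E_c$ of lengths $a_c>0$. We call $c$ a *class*. Choose integers $T_c\ge1$ and $M_c\ge1$, subject to

$$\sum_ca_c(T_c-t)^+\le b(t),\qquad t=1,2,\dots.\tag{11}$$

Class $c$ owns $M_c$ *sites*. Each of them is a set of $T_c+1$ points of $\mathbb R^d$, numbered $0,\dots,T_c$. All sites are disjoint.

At every time $i\in\mathbb Z$ we make the following two draws. They are independent of each other and of the draws at other times.

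1. Draw $(V_i,Y_i)$ with $V_i$ uniform on $(0,1)$, $Y_i$ of law $\nu$, and $|Y_i|^p=Q(V_i)$. If $V_i\in E_c$, pick a site $\sigma_i$ of class $c$ uniformly at random.
2. With probability $a_c/4$, start a *run* of length $L_i=T_c$ at a uniformly chosen site of class $c$. This run *covers* the times $i,\dots,i+L_i-1$. With the remaining probability $3/4$, start no run and put $L_i=0$.

By (11) with $t=1$, we have $E\{L_0\}\le(1+b(1))/4\le1/2$. So each time is almost surely covered by finitely many runs, and

$$P\{i\text{ is covered}\}\le1/2.\tag{12}$$

If $i$ is not covered, let $X_i$ be point $0$ of $\sigma_i$. Otherwise select the covering run that ends last, breaking ties by the latest start. If it ends at time $i+r-1$, let $X_i$ be point $r$ of its site.

The sequence $Z_i=(X_i,Y_i)$ is stationary, and its responses are independent with law $\nu$. The value of $X_{i-1}$ reveals the site and remaining length of the selected run, if there is one. Hence $Z_i$ is a function of $X_{i-1}$ and the draws at time $i$, and $\{Z_i\}$ is a Markov chain.

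**LEMMA 5.** *This chain satisfies $\beta\le b$. Every site of class $c$ has $\mu$-measure at least $T_ca_c/(8M_c)$.*

**PROOF OF LEMMA 5.** Replace all draws at times $i\le0$ by independent copies and recompute $(Z_i)_{i\ge t}$. The result has the correct law and is independent of the original $(Z_i)_{i\le0}$. It agrees with the original $(Z_i)_{i\ge t}$ unless an original or replacement run started at a time $i\le0$ covers $t$. Thus, by (11),

$$\beta(t)\le2\sum_{i\ge0}P\{L_0>t+i\}=2E\{(L_0-t)^+\}\le b(t)/2 .$$

Next fix a site of class $c$ and a time $-T_c<i\le0$. With probability at least $a_c/(8M_c)$, a run starts at this site at time $i$ and no other run covers time $0$. These $T_c$ events are disjoint, and on each of them $X_0$ lies in the site. ∎

**A lower bound for the estimate.** Call class $c$ *tuned to $n$* if

$$T_c\le n,\qquad 1/5\le na_c/M_c\le1/4 .$$

By Lemma 5 its sites then have measure at least $T_c/(40n)$. Let $\mathcal C$ be a set of classes tuned to $n$. Put $g(v)=T_cQ(v)$ for $v\in E_c$, $c\in\mathcal C$, and $g(v)=0$ elsewhere.

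Call $i\in\{1,\dots,n\}$ *solitary* if $\sigma_j\ne\sigma_i$ for all other $j\in\{1,\dots,n\}$, and no run at the site $\sigma_i$ covers any of the times $1,\dots,n$. On the event $V_i\in E_c$, $c\in\mathcal C$, the union bound gives

$$P\{i\text{ is solitary}\mid V_i\}\ge1-\frac{na_c}{M_c}-\frac{2na_c}{4M_c}\ge\frac58.\tag{13}$$

Define

$$\Gamma=\frac1{40n}\sum_{i=1}^ng(V_i)\big(\mathbf 1\{i\text{ is solitary}\}-\mathbf 1\{i\text{ is covered}\}\big).$$

**LEMMA 6.** *We have $E\{\Gamma\}\ge E\{g(V_0)\}/320$. Assume (4), and suppose that each site of each class in $\mathcal C$ has diameter at most $\rho h_n$ and distance greater than $Rh_n$ from all other sites. Then $\int|m_n|^pd\mu\ge\Gamma$.*

**PROOF OF LEMMA 6.** Whether $i$ is covered is independent of $V_i$. So the first claim follows from (12) and (13).

Suppose that $i$ is solitary and not covered, and that $V_i\in E_c$ with $c\in\mathcal C$. Then $X_i$ is the only one of $X_1,\dots,X_n$ in $\sigma_i$, and by (4) we have $m_n=Y_i$ throughout $\sigma_i$. This site contributes at least $T_c|Y_i|^p/(40n)=g(V_i)/(40n)$ to the integral. Different solitary indices have different sites, and all other terms of $\Gamma$ are nonpositive. ∎

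**PROOF OF THEOREM 2.** (a) On any interval $[\varepsilon,1]$, only finitely many $t$ matter in (5). Hence the right derivative $\tau$ of $\omega$ on $(0,1)$ is nonincreasing, takes positive integer values, and satisfies $\omega(u)=\int_0^u\tau(v)\,dv$. Take as classes the values $c$ of $\tau$, with $E_c=\{\tau=c\}$ and $T_c=c$. Condition (11) holds because

$$\int_0^1(\tau(u)-t)^+du=\max_{0\le u\le1}\{\omega(u)-tu\}\le b(t).$$

By Fubini's theorem and the failure of (6),

$$\int_0^1\tau(u)Q(u)\,du=\int_0^\infty\omega(G(s))\,ds=\infty .$$

Since $Q$ is integrable, $\tau$ is unbounded. Each $E_c$ therefore stays away from $0$, and $Q$ is bounded on it. So we can split the classes into finite sets $\mathcal C_1,\mathcal C_2,\dots$ whose functions $g=g_j$ are bounded and satisfy $E\{g_j(V_0)\}\ge j$.

Fix $j$, and set $M_c=\lceil4na_c\rceil$ for $c\in\mathcal C_j$. For large $n$ these classes are tuned to $n$. The law of the corresponding $\Gamma=\Gamma_j$ does not depend on the numbers of sites in other classes. We examine its two parts as $n\to\infty$.

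The sum $\sum_ig_j(V_i)\mathbf 1\{i\text{ is solitary}\}$ depends only on the draws at times $-n<i\le n$. Changing the draws at one time affects at most five terms: the term of that time, and one term at each of the two old and two new sites. By the bounded difference inequality, the sum differs from its mean by $o(n)$ in probability. By (13), the mean is at least $\frac58nE\{g_j(V_0)\}$.

The sequence $g_j(V_i)\mathbf 1\{i\text{ is covered}\}$ is stationary and ergodic, and its law does not depend on any $M_c$. By (12), its averages converge to a constant that is at most $\frac12E\{g_j(V_0)\}$.

Consequently we can fix $n=n_j>n_{j-1}$ so large that

$$P\{\Gamma_j<j/400\}\le2^{-j}.$$

Having done this for every $j$, place all sites at mutual distance at least $1$, and give those belonging to $\mathcal C_j$ diameter at most $n_j^{-2}$. By the Borel–Cantelli lemma, $\Gamma_j\to\infty$ on an event of probability one that involves neither $k$ nor $\{h_n\}$.

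Under (3), $n^{-2}\le\rho h_n$ and $Rh_n<1$ for all large $n$. Lemma 6 thus gives $\int|m_{n_j}|^pd\mu\to\infty$ on this event. Since $\int|m|^pd\mu\le E|Y|^p<\infty$, part (a) follows.

(b) Since $E|Y|^p<\infty$, we have $sG(s)\to0$. We can therefore choose $s_1<s_2<\cdots$ so that $u_j=G(s_j)$ and $n_j=\lfloor1/(2u_j)\rfloor$ satisfy

$$s_j\omega(u_j)\ge4^j,\qquad s_ju_j\le1,\qquad u_{j+1}\le u_j/2,\qquad h_{n_j}\le4^{-j},$$

together with $u_1\le1/10$ and $\omega(u_1)\le1/2$. For $j\ge1$ take

$$E_j=(u_j/2,u_j),\qquad T_j=\lfloor2^{-j}\omega(u_j)/u_j\rfloor\ge1,\qquad M_j=1 .$$

Let $E_0$ be the rest of $(0,1)$, with $T_0=M_0=1$. Condition (11) holds because, for $j\ge1$,

$$a_j(T_j-t)^+\le(2^{-j}\omega(u_j)-tu_j)^+\le2^{-j}b(t).$$

Class $j$ is tuned to $n_j$. With $\mathcal C=\{j\}$,

$$E\{g(V_0)\}\ge T_ja_js_j\ge2^{-j-2}s_j\omega(u_j)\ge2^{j-2}.$$

Put the site of class $j\ge0$ in the unit cube, near $2^{-j-1}(1,\dots,1)$ and at distance at least $2^{-j-3}$ from the others. For $j\ge1$ give it diameter at most $n_j^{-2}$. Lemma 6 applies for all large $j$, and so $J_{n_jp}\to\infty$. ∎

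The null set in part (a) does not depend on the bandwidths. The example therefore also covers data-dependent bandwidths that satisfy (3) almost surely. In both parts, $X$ can be given a density by replacing each point with a fresh uniform draw from a sufficiently small ball around it.

## 4. Uniformly mixing data

Let $\mathcal F_i=\sigma(Z_j,\ j\le i)$. Let $\varphi(t)$ be the least number such that $|P\{A\mid\mathcal F_0\}-P\{A\}|\le\varphi(t)$ almost surely for each event $A$ determined by $(Z_j)_{j\ge t}$. Then $\beta\le\varphi$, and $\varphi(t)\to0$ for uniformly ergodic Markov chains.

This condition excludes the long runs of Section 3. It is not symmetric in time, however, and an observation near the end of the sample can still be isolated.

**THEOREM 3.** (a) *Assume (3), (4) and $\varphi(t)\to0$. If $p>1$ and $E|Y|^p<\infty$, then $J_{np}\to0$. If $E\{|Y|\log\log(e^e+|Y|)\}<\infty$, then $J_{n1}\to0$.*

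(b) *Let $\psi\ge0$ be nondecreasing, with $\psi(y)=o(y\log\log y)$ as $y\to\infty$. There is a stationary Markov chain $(X_i,Y_i)$ with $\varphi(t)\le2^{1-t}$, $Y\ge0$ and $E\{Y+\psi(Y)\}<\infty$, such that $\limsup_nJ_{n1}=\infty$ whenever (3) and (4) hold.*

For part (a), fix $t$ with $\varphi(t)\le1/8$ and put $c=1/(42t)$. The letter $C$ will denote constants that depend only on $t$, $d$ and $k$.

**LEMMA 7.** *Let $\mu(B)=q>0$ and $N_s=\#\{1\le i\le s:X_i\in B\}$. For every integer $s\ge0$,*

$$P\{N_s<csq\mid\mathcal F_0\}\le2e^{-csq}\quad\text{almost surely.}$$

**PROOF OF LEMMA 7.** Let $L=\lceil t/q\rceil$ and $\pi=P\{N_L>0\}$. Consider the indices $1\le i\le L$ for which $X_i\in B$ and $B$ is not visited during $[i+t,L]$. There are at most $t$ of them, and none if $N_L=0$. Each $i$ qualifies with probability at least $q(1-\pi-1/8)$. Hence $t\pi\ge Lq(7/8-\pi)$, which forces $\pi\ge7/16$.

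It follows that any stretch of $t+L\le3t/q$ consecutive times contains a visit with conditional probability at least $7/16-1/8>1/4$, given everything before the stretch. The interval $[1,s]$ contains at least $sq/(3t)-1$ disjoint stretches. Since $1-(1-e^{-1})/4\le e^{-1/7}$,

$$E\{e^{-N_s}\mid\mathcal F_0\}\le e^{1/7}e^{-sq/(21t)}\le2e^{-2csq}.$$

Markov's inequality completes the proof. ∎

**LEMMA 8.** *For a Borel function $f\ge0$, let $Wf(x)=\sum_iW_{ni}(x)f(Z_i)$. Then*

$$\int P\{Wf(x)>y\}\,\mu(dx)\le C\,E\{f(Z)\}/y,\qquad y>0.\tag{14}$$

*If $f$ is an indicator function with $E\{f(Z)\}=u>0$, then*

$$E\int Wf\,d\mu\le Cu\log\log(e^e/u).\tag{15}$$

**PROOF OF LEMMA 8.** Fix $x$ with $q=q(x)>0$. Put $f_i=f(Z_i)\mathbf 1\{X_i\in S(x,Rh)\}$ and $\theta(x)=E\{f_1\}/q$. By (7), $\int\theta\,d\mu\le\gamma E\{f(Z)\}$.

Call $i\in\{1,\dots,n\}$ *good* if $(n-i)q\ge1$ and at least $c(n-i)q$ of $X_{i+1},\dots,X_n$ lie in $S(x,\rho h)$. Write $Wf(x)=A+A'$, where $A$ is the contribution of the good indices. Given $\mathcal F_i$, the probability that $i$ is not good is at most $2e^{-c(n-i)q}$. This is Lemma 7 when $(n-i)q\ge1$, and is trivial otherwise. Therefore

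$$E\{A'\}\le\theta q\sum_{s\ge0}2e^{-csq}\le C\theta.\tag{16}$$

Each good $i$ shows that the denominator in (1) is at least $\kappa c(n-i)q$. Using the smallest good index, we obtain

$$A\le\frac2{\kappa cq}\,\max_{1\le s\le n}\frac{f_n+\cdots+f_{n-s+1}}s .$$

The maximal ergodic inequality gives $P\{A>y\}\le C\theta/y$. Combining this with (16) and integrating over $x$ proves (14).

Using instead each good index for its own term, we obtain

$$E\{Wf(x)\}\le C\theta+\sum_{1/q\le s\le n}\frac{\theta}{\kappa cs}\le C\theta\log(e+nq).$$

If $f\le1$, then $Wf\le1$, and Lemma 7 with $s=n$ also gives

$$E\{Wf(x)\}\le\theta/(\kappa c)+2e^{-cnq}.$$

Use the first bound where $cnq(x)\le\log(1/u)$ and the second elsewhere. Integration over $x$ proves (15). ∎

**PROOF OF THEOREM 3.** (a) For $p>1$ we use the Marcinkiewicz interpolation argument. Since $Wf\le y/2+W(f\mathbf 1\{f>y/2\})$, inequality (14) yields

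$$E\int(Wf)^pd\mu\le2Cp\int_0^\infty y^{p-2}E\{f(Z)\mathbf 1\{f(Z)>y/2\}\}\,dy=\frac{2^pCp}{p-1}E\{f(Z)^p\}.$$

For $p=1$, inequality (15) gives (9) with $Cu\log\log(e^e/u)$ in place of $24\gamma\omega(u)$. The resulting integral is finite by (10). In both cases the truncation argument in the proof of Theorem 1 applies.

(b) Let $\xi_i$ be independent fair bits, and let $A_i$ be the number of consecutive zeros immediately before time $i$. Given integers $2\le n_1<n_2<\cdots$, put $y(n_j)=j2^{n_j}/\log n_j$, and $y(n)=0$ for all other $n$. With $v$ a unit vector, define

$$(X_i,Y_i)=\begin{cases}(0,A_i),&\xi_i=0,\\(v,y(A_i)),&\xi_i=1.\end{cases}$$

This is a stationary Markov chain. If one of $\xi_1,\dots,\xi_{t-1}$ equals $1$, the bits at times $i\le0$ have no effect on $(Z_i)_{i\ge t}$. Hence $\varphi(t)\le2^{1-t}$.

For fixed $j$, we have $\log\log y(n_j)\sim\log n_j$ as $n_j\to\infty$. So we can choose the $n_j$ to satisfy

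$$2^{-n_j}\{y(n_j)+\psi(y(n_j))\}\le2^{-j}.$$

Since $P\{A_0=n\}=2^{-n-1}$, this makes $E\{Y+\psi(Y)\}$ finite.

Let $n=n_j$ be so large that $Rh_n<1$. Then $m_n(v)$ is the average of the responses observed at $v$. The events $\{\xi_i=1,\ A_i=n\}$, $1\le i\le n$, are disjoint and have probability $2^{-n-2}$ each. On the $i$th of them, at most $n-i+1$ of $X_1,\dots,X_n$ equal $v$. Thus

$$E\{m_n(v)\}\ge2^{-n-2}\,y(n)\sum_{i=1}^n\frac1{n-i+1}\ge\frac j4,$$

and $J_{n_j1}\ge\frac12(j/4-m(v))\to\infty$. ∎

## 5. Bayes risk consistency with dependent data

Now let $Y$ be a label in $\{1,\dots,M\}$. Put

$$p_l(x)=P\{Y=l\mid X=x\},\qquad p_{nl}(x)=\sum_{i=1}^nW_{ni}(x)\mathbf 1\{Y_i=l\}.$$

A *kernel rule* assigns to $x$ a label that maximizes $p_{nl}(x)$. Let $L_n$ be its error probability, given the data, on a copy of $(X,Y)$ independent of the data. Let $L^*$ be the Bayes error. Inequality (12) of Devroye and Wagner (1980) states that

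$$0\le L_n-L^*\le2\sum_{l=1}^M\int|p_{nl}-p_l|\,d\mu ,$$

and it holds for every realization of the data. Applying Lemma 4 to each of the responses $\mathbf 1\{Y_i=l\}$ gives our last result.

**THEOREM 4.** *If the data are stationary and absolutely regular, and (3) and (4) hold, then $L_n\to L^*$ almost surely for every kernel rule.*

The two theorems of Devroye and Wagner thus behave differently under dependence. Their discrimination theorem holds at every rate of absolute regularity, while their regression theorem fails at every strictly positive rate.

For independent data, Theorem 4 is due to Devroye and Krzyżak (1989). Nobel and Dembo (1993) showed that uniform laws of large numbers likewise carry over to absolutely regular sequences without a rate. Some assumption beyond ergodicity is needed, since no rule is consistent for all stationary ergodic sequences (Nobel (1999)).
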